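# Short Proofs and a Correction for Optimality Conditions via Convolution Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the second-order optimality theorem of Eberhard and Mordukhovich for Moreau envelopes of lower semicontinuous, prox-bounded constrained problems in finite dimensions. We derive its necessary conditions of all three kinds from two elementary minimizations, without second-order calculus. At a stationary point of the envelope, we show that quadratic growth is equivalent to the sufficient condition of the first kind, and that this condition implies those of the second and third kinds with the same constant. The theorem also asserts that each of the latter two conditions implies quadratic growth. This is false: we give a one-dimensional counterexample and a corrected statement. Short proofs of the accompanying first-order conditions are included.

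**Keywords.** Variational analysis, Moreau envelope, graphical derivative, coderivative, quadratic growth

**AMS Subject Classification.** 49J52, 49J53, 90C30

## 1 Introduction

Consider the constrained problem
$$\text{minimize } f(x)\quad\text{subject to } x\in C:=F^{-1}(\Omega),\tag{1.1}$$
where $f\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.), $F\colon\mathbb R^n\to\mathbb R^m$ is continuous, $\Omega$ is closed, and $f$ is finite somewhere on $C$. Let $g$ equal $f$ on $C$ and $\infty$ elsewhere. The *infimal convolution*, or *envelope*, of (1.1) is
$$f_\lambda(x):=\inf_u\Big\{g(u)+\frac1{2\lambda}\|x-u\|^2\Big\}.\tag{1.2}$$
Call $\lambda>0$ *admissible* if $g+\frac r2\|\cdot\|^2$ is bounded below for some $r\in[0,1/\lambda)$. All small $\lambda$ are admissible when $g$ is *prox-bounded*, i.e., has a quadratic minorant. All $\lambda>0$ are admissible when (1.1) has a global solution.

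Eberhard and Mordukhovich [3] studied three kinds of second-order conditions, recalled in Section 2. Their main second-order result [3, Theorem 6.5] makes two assertions for small $\lambda$.

**(A)** At a global solution, $f_\lambda$ satisfies the necessary conditions of all three kinds.

**(B)** A proximally stationary point of $f_\lambda$ is a strict local minimizer of order two for (1.1) exactly when $f_\lambda$ satisfies one of the three sufficient conditions, and one constant then serves for all three.

From (A) they deduce the necessary conditions of the first and third kinds for $g$ itself [3, Theorem 6.7].

*Assertion (B) cannot be proved as stated.* Example 6.1 shows that the conditions of the second and third kinds can hold at a strict maximizer. Theorem 5.3 proves the rest of both theorems with no added hypothesis: assertion (A), the "only if" part of (B) with a common constant, the "if" part for the first kind, and the conditions for $g$. Proposition 6.3 gives valid replacements for the two false implications.

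The proofs in [3] import a theorem on jets of envelopes and three results of Eberhard and Wenczel [4]: an equivalence theorem for paraconcave functions, a formula for second subderivatives of envelopes, and a transformation rule for normals to subdifferential graphs. Wei and Yao [8] treat the equivalence under twice epi-differentiability, using a convergence theorem for subgradients. The closest later proof we know of the condition of the third kind is due to Khanh, Khoa, Mordukhovich and Phat [5, Theorem 4.3]. It assumes prox-regularity, and it combines the $C^{1,1}$ smoothness of the envelope, a coderivative sum rule, and a theorem of Chieu, Lee and Yen [2].

Our proof needs none of these tools. The condition of the third kind comes from penalizing the distance to a point (Lemma 5.1), and that of the second kind from penalizing the distance to a ray (Lemma 5.2). Section 3 supplies the required estimates for envelopes. Section 4, on the first-order results of [3], is not used afterwards.

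## 2 Preliminaries in Generalized Differentiation

Let $h\colon\mathbb R^n\to(-\infty,\infty]$ be l.s.c. and finite at $x$. We write $y\in\widehat\partial h(x)$ if
$$h(u)\ge h(x)+\langle y,u-x\rangle+o(\|u-x\|),$$
and $y\in\partial_ph(x)$ if this holds with remainder $O(\|u-x\|^2)$. These are the *regular* and *proximal* subgradients. The definitions give the *Fermat rule*: if $h+\varphi$ has a local minimum at $x$ and $\varphi$ is differentiable there, then $-\nabla\varphi(x)\in\widehat\partial h(x)$. This subgradient is proximal if $\nabla\varphi$ is Lipschitz near $x$.

Suppose that $0\in\partial_ph(\bar x)$. The *contingent cone* $T_h$ to the graph of $\partial_ph$ at $(\bar x,0)$ is the closed cone of all limits of
$$(x_k-\bar x,\,y_k)/t_k,\qquad t_k\downarrow0,\quad y_k\in\partial_ph(x_k).$$
The *second-order directional derivative* of $h$, and the *graphical derivative* and *regular coderivative* of $\partial_ph$, are
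$$\begin{aligned}
h''_-(\bar x,0;v)&:=\liminf_{u\to v,\ t\downarrow0}\frac{2\big(h(\bar x+tu)-h(\bar x)\big)}{t^2},\\
D_h(v)&:=\{z\mid (v,z)\in T_h\},\\
D_h^*(v)&:=\{z\mid \langle z,w\rangle\le\langle v,y\rangle\ \text{ for all }(w,y)\in T_h\}.
\end{aligned}$$

**Definition 2.1 (three kinds of conditions [3, 4]).** *For $\beta\in\mathbb R$, consider the following requirements, each imposed for every unit vector $v$:*

- $(\mathrm I_\beta)$ $\;h''_-(\bar x,0;v)\ge\beta$.
- $(\mathrm{II}_\beta)$ *If $D_h(v)\ne\emptyset$, then $\langle z,v\rangle\ge\beta$ for some $z\in D_h(v)$.*
- $(\mathrm{III}_\beta)$ *$\langle z,v\rangle\ge\beta$ for all $z\in D_h^*(v)$.*

*They are called the necessary conditions of the first, second and third kinds when $\beta=0$, and the sufficient conditions when $\beta>0$.*

A point $\bar x$ at which $h$ is finite is a *strict local minimizer of order two* if
$$q(h):=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{2\big(h(x)-h(\bar x)\big)}{\|x-\bar x\|^2}$$
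is positive. For problem (1.1) this means $q(g)>0$.

Clearly $h''_-(\bar x,0;v)\ge q(h)$ for unit $v$. Equality holds at any cluster point of the directions $(x_k-\bar x)/\|x_k-\bar x\|$ of a sequence realizing $q(h)$. Thus
$$(\mathrm I_\beta)\iff q(h)\ge\beta.\tag{2.1}$$
Passing to $\widetilde h:=h-\frac b2\|\cdot-\bar x\|^2$ subtracts $b(x-\bar x)$ from each proximal subgradient at $x$. Hence
$$q(\widetilde h)=q(h)-b,\qquad D_{\widetilde h}(v)=D_h(v)-bv,\qquad D^*_{\widetilde h}(v)=D^*_h(v)-bv.\tag{2.2}$$

In proofs, to *normalize* means to translate so that $\bar x=0$ and the function vanishes there.

## 3 Infimal Convolutions near Minimizers

Fix an admissible $\lambda$. The expression minimized in (1.2) is l.s.c. and coercive in $u$, uniformly for bounded $x$. Its set $P_\lambda(x)$ of minimizers is therefore nonempty. The function $f_\lambda-\frac1{2\lambda}\|\cdot\|^2$ is a finite infimum of affine functions, hence concave, so $f_\lambda$ is continuous.

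If $u\in P_\lambda(x)$, the quadratic $g(u)+\frac1{2\lambda}\|\cdot-u\|^2$ majorizes $f_\lambda$ and agrees with it at $x$. Consequently
$$\widehat\partial f_\lambda(x)\subset\{(x-u)/\lambda\}\quad\text{for every }u\in P_\lambda(x).\tag{3.1}$$

**Lemma 3.1 (estimates for envelopes).** *Let $\lambda$ be admissible. Suppose that $\bar x$ solves (1.1) globally or that $0\in\partial_pf_\lambda(\bar x)$. Then $\bar x\in C$ and $f_\lambda(\bar x)=g(\bar x)$.*

*If moreover $g(u)\ge g(\bar x)+\frac\kappa2\|u-\bar x\|^2$ near $\bar x$ for some $\kappa\ge0$, then for all $x$ near $\bar x$ we have*
$$\frac{\kappa}{2(1+\lambda\kappa)}\|x-\bar x\|^2\le f_\lambda(x)-f_\lambda(\bar x)\le\frac1{2\lambda}\|x-\bar x\|^2,\tag{3.2}$$
$$\|y\|\le\|x-\bar x\|/\lambda\quad\text{whenever }y\in\widehat\partial f_\lambda(x).\tag{3.3}$$

**Proof.** We have $P_\lambda(\bar x)=\{\bar x\}$, directly in the first case and by (3.1) in the second. This gives the first claim.

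Normalize $g$. For $u\in P_\lambda(x)$, comparison with $0$ gives
$$g(u)+\frac1{2\lambda}\|x-u\|^2=f_\lambda(x)\le\frac1{2\lambda}\|x\|^2.\tag{3.4}$$
As $x\to0$, these points $u$ stay bounded. By (3.4) and lower semicontinuity, their cluster points lie in $P_\lambda(0)=\{0\}$. Hence $g(u)\ge\frac\kappa2\|u\|^2$ when $x$ is small.

Now (3.2) follows from (3.4), because the minimum over $u$ of $\frac\kappa2\|u\|^2+\frac1{2\lambda}\|x-u\|^2$ is the left side of (3.2). Since $g(u)\ge0$, (3.4) also gives $\|x-u\|\le\|x\|$, and (3.1) yields (3.3). △

The localization used here is standard; compare [7, Theorem 1.25] and the proof of [5, Theorem 3.2]. The constant $\kappa/(1+\lambda\kappa)$ appears in [3], where it is obtained through jets.

## 4 First-Order Conditions and Exact Penalization

At a global solution, (3.2) and (3.3) show that $\nabla f_\lambda(\bar x)=0$ and that $0$ is the only upper or limiting subgradient of $f_\lambda$ there. This proves [3, Theorems 3.2 and 4.1] and the inclusions [3, (4.7) and (5.24)], since the cones in those statements contain the origin.

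For the results under qualification conditions, recall the limiting constructions. Take $u_k\to\bar x$ with $f(u_k)\to f(\bar x)$, and $z_k\in\widehat\partial f(u_k)$. The limits of such $z_k$ form $\partial f(\bar x)$, and the limits of $t_kz_k$ with $t_k\downarrow0$ form $\partial^\infty f(\bar x)$. The normal cones $\widehat N_\Omega$ and $N_\Omega$ are $\widehat\partial$ and $\partial$ of the indicator function of $\Omega$.

In this section, let $\bar x\in C$ with $f(\bar x)<\infty$, let $F$ be $C^1$ near $\bar x$, and assume that
$$\big[\,y\in N_\Omega(F(\bar x)),\ \ -\nabla F(\bar x)^Ty\in\partial^\infty f(\bar x)\,\big]\Longrightarrow y=0.\tag{4.1}$$
This follows at once from the qualification conditions [3, (5.1) and (5.2)].

**Lemma 4.1 (bounded multipliers).** *Suppose that $u_k\to\bar x$, $f(u_k)\to f(\bar x)$, $w_k\to F(\bar x)$ in $\Omega$, and*
$$y_k\in\widehat N_\Omega(w_k),\qquad \xi_k-\nabla F(u_k)^Ty_k\in\widehat\partial f(u_k).\tag{4.2}$$
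*If $\xi_k/(1+\|y_k\|)\to0$, then $\{y_k\}$ is bounded.*

**Proof.** Otherwise, divide (4.2) by $\|y_k\|$ along a subsequence with $\|y_k\|\to\infty$. A cluster point of $y_k/\|y_k\|$ violates (4.1). △

**Theorem 4.2 (multiplier rule and exact penalization).** *Under the assumptions of this section, the following hold.*

**(i)** *If $\bar x$ solves (1.1) locally, then $0\in\partial f(\bar x)+\nabla F(\bar x)^TN_\Omega(F(\bar x))$.*

**(ii)** *Let $f$ be prox-bounded and continuous near $\bar x$. There are $c,\gamma>0$ such that, for $0<\lambda\le\gamma$ and $\|x-\bar x\|\le\gamma$, the function*
$$\Phi(u):=f(u)+\frac1{\sqrt\lambda}\,d(F(u);\Omega)+\frac1{2\lambda}\|x-u\|^2$$
*has minimizers, and they satisfy $\|u-x\|^2\le c\sqrt\lambda$. If also $d(x;C)\le\gamma\sqrt\lambda$, then all of them belong to $C$, and so $\min\Phi=f_\lambda(x)$.*

**Proof.** In both parts, $u_k$ will minimize a penalized function, and $w_k$ denotes a point of $\Omega$ nearest to $F(u_k)$. Then $F(u_k)-w_k\in\widehat N_\Omega(w_k)$. The point $u_k$ remains a minimizer when $d(F(\cdot);\Omega)$ is replaced by its majorant $\|F(\cdot)-w_k\|$, and we apply the Fermat rule after this replacement.

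(i) Let $u_k$ minimize $f(u)+k\,d(F(u);\Omega)^2+\|u-\bar x\|^2$ over a small closed ball about $\bar x$. Every cluster point $u$ is feasible and satisfies $f(u)+\|u-\bar x\|^2\le f(\bar x)$, so $u_k\to\bar x$. Since $f(u_k)\le f(\bar x)$, lower semicontinuity gives $f(u_k)\to f(\bar x)$. For large $k$, (4.2) holds with $y_k=2k(F(u_k)-w_k)$ and $\xi_k=2(\bar x-u_k)$. Apply Lemma 4.1 and pass to the limit along a subsequence.

(ii) Prox-boundedness gives a constant $a$ such that $\Phi(u)\ge-a+\frac1{4\lambda}\|u-x\|^2$ for all $u$, all small $\lambda$, and all $x$ near $\bar x$. Hence minimizers exist, and comparison with $\Phi(x)=O(\lambda^{-1/2})$ gives the estimate.

If the last claim fails for every $\gamma$, there are $\lambda_k\to0$, points $x_k\to\bar x$ with $d(x_k;C)^2/\lambda_k\to0$, and corresponding minimizers $u_k\notin C$. By the estimate, $u_k\to\bar x$. Comparison with a point $p_k\in C$ nearest to $x_k$ gives
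$$\frac{\|u_k-x_k\|^2}{2\lambda_k}\le f(p_k)-f(u_k)+\frac{d(x_k;C)^2}{2\lambda_k}\to0.$$
Since $F(u_k)\ne w_k$, the Fermat rule gives (4.2) with
$$y_k=\frac{F(u_k)-w_k}{\sqrt{\lambda_k}\,\|F(u_k)-w_k\|},\qquad \xi_k=\frac{x_k-u_k}{\lambda_k}.$$
Here $\|y_k\|\to\infty$ and $\xi_k/\|y_k\|\to0$, contradicting Lemma 4.1. △

**Remark 4.3 (relation to earlier statements).** Part (i) is the known rule [3, (5.25)], proved here by the classical penalty method; see McShane [6].

Part (ii) corresponds to [3, Theorem 5.1], which asserts feasibility of the minimizers and $\min\Phi=f_\lambda(x)$ for all $x$ in a fixed ball. A restriction on $d(x;C)$ is needed. For $f=0$, $F(x)=x$ and $\Omega=\{0\}\subset\mathbb R$, we have
$$\min\Phi=\frac{|x|}{\sqrt\lambda}-\frac12<\frac{x^2}{2\lambda}=f_\lambda(x)\quad\text{whenever }|x|>\sqrt\lambda.$$
The limits [3, (5.6)] follow from our estimate. The limit [3, (5.4)] is the standard pointwise convergence $f_\lambda\uparrow g$ for proper, l.s.c., prox-bounded $g$ [7, Theorem 1.25].

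## 5 Second-Order Optimality Conditions

Each of the next two lemmas constructs a suitable element of $T_h$ by minimization.

**Lemma 5.1 (penalizing the distance to a point).** *If an l.s.c. function $h$ has a finite local minimum at $\bar x$, then it satisfies $(\mathrm{III}_0)$.*

**Proof.** Normalize, and let $B$ be a closed ball about $0$ on which $h\ge0$. Fix $z\in D_h^*(v)$ and $\varepsilon>0$. For $t>0$, let $x_t$ minimize
$$h(x)+\frac\varepsilon2\|x-tz\|^2\quad\text{over }x\in B,$$
and put $p_t:=z-x_t/t$. Comparison with $x=0$ gives $\|p_t\|\le\|z\|$. Thus $x_t\to0$ as $t\downarrow0$, and the Fermat rule gives $\varepsilon tp_t\in\partial_ph(x_t)$ for small $t$.

If $p$ is a cluster point of $p_t$, then $(z-p,\varepsilon p)\in T_h$. By the definition of $D_h^*(v)$, we get $\langle z,z-p\rangle\le\varepsilon\langle v,p\rangle$, and so
$$\|z\|^2\le\langle z+\varepsilon v,p\rangle\le\|z+\varepsilon v\|\,\|z\|.$$
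Hence $\|z\|\le\|z+\varepsilon v\|$, that is, $2\langle z,v\rangle+\varepsilon\|v\|^2\ge0$. Let $\varepsilon\downarrow0$. △

**Lemma 5.2 (penalizing the distance to a ray).** *Let $h$ be l.s.c. and finite at $\bar x$. Suppose there are $c,M>0$ such that, for all $x$ near $\bar x$,*
$$c\|x-\bar x\|^2\le h(x)-h(\bar x)\le M\|x-\bar x\|^2$$
*and $\|y\|\le M\|x-\bar x\|$ whenever $y\in\partial_ph(x)$. Then for every unit vector $v$ there is $z\in D_h(v)$ with $\langle z,v\rangle\ge0$.*

**Proof.** Normalize, and let $B$ be a closed ball about $0$ on which the hypotheses hold. For large $k$, let $(x_k,s_k)$ minimize the l.s.c. coercive function
$$h(x)+k\|x-sv\|^2\quad\text{over }x\in B,\ s\ge1/k.$$
Comparison with $(v/k,1/k)$ gives
$$c\|x_k\|^2+k\|x_k-s_kv\|^2\le M/k^2\le Ms_k^2.$$
Therefore $x_k\to0$, $s_k\to0$, and $x_k/s_k\to v$.

The Fermat rule in $x$ gives $y_k:=2k(s_kv-x_k)\in\partial_ph(x_k)$. The derivative in $s$ at the minimizer is $\langle y_k,v\rangle$, which is nonnegative because $s$ may be increased. Finally, $\|y_k\|/s_k\le M\|x_k\|/s_k$ is bounded. Any cluster point $z$ of $y_k/s_k$ has the required properties. △

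We can now prove the main result.

**Theorem 5.3 (second-order conditions via infimal convolutions).** *The following hold for problem (1.1).*

**(i)** *If $\bar x$ is a global solution, then for every $\lambda>0$ we have $0\in\partial_pf_\lambda(\bar x)$, and $f_\lambda$ satisfies $(\mathrm I_0)$, $(\mathrm{II}_0)$ and $(\mathrm{III}_0)$.*

**(ii)** *Let $\lambda$ be admissible and $0\in\partial_pf_\lambda(\bar x)$. Then $\bar x$ is a strict local minimizer of order two for (1.1) if and only if $f_\lambda$ satisfies $(\mathrm I_\beta)$ for some $\beta>0$. For every such $\beta$, it also satisfies $(\mathrm{II}_\beta)$ and $(\mathrm{III}_\beta)$.*

**(iii)** *If $\bar x$ is a local solution, then $g$ satisfies $(\mathrm I_0)$ and $(\mathrm{III}_0)$.*

**Proof.** We first show that, whenever (3.2) and (3.3) hold, the envelope obeys
$$(\mathrm I_\beta)\Longrightarrow(\mathrm{II}_\beta)\text{ and }(\mathrm{III}_\beta).\tag{5.1}$$
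Assume $(\mathrm I_\beta)$, and take $b<\beta$ and a unit vector $v$. The function $h:=f_\lambda-\frac b2\|\cdot-\bar x\|^2$ has $q(h)>0$ by (2.1) and (2.2). Together with (3.2) and (3.3), this verifies the hypotheses of Lemmas 5.1 and 5.2 for $h$. Shifting back by (2.2), we obtain $\langle z,v\rangle\ge b$ for all $z\in D^*_{f_\lambda}(v)$ and for some $z\in D_{f_\lambda}(v)$. The latter set is compact by (3.3). Letting $b\uparrow\beta$ proves (5.1).

(i) Lemma 3.1 with $\kappa=0$ shows that $\bar x$ minimizes $f_\lambda$ locally. This gives stationarity and $(\mathrm I_0)$, and (5.1) gives the rest.

(ii) If $q(g)>0$, Lemma 3.1 applies with some $\kappa>0$ and gives $(\mathrm I_\beta)$ for $\beta=\kappa/(1+\lambda\kappa)$. Conversely, suppose that $(\mathrm I_\beta)$ holds with $\beta>0$. We have $g\ge f_\lambda$, with equality at $\bar x$ by Lemma 3.1, so $q(g)\ge q(f_\lambda)\ge\beta$. In particular (3.2) and (3.3) hold, and (5.1) applies.

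(iii) Apply (2.1) and Lemma 5.1 to $g$. △

**Remark 5.4 (other subdifferentials).** Enlarging a graph shrinks its regular coderivative. Lemma 5.1 therefore remains true with $\widehat\partial$ or $\partial$ in place of $\partial_p$. In particular, it gives the conclusion of [5, Theorem 4.3] for every l.s.c. function, without prox-regularity.

## 6 On the Sufficient Conditions of the Second and Third Kinds

We now show that the two implications omitted from Theorem 5.3(ii) are false. In fact, no property of the cones $T_{f_\lambda}$ for small $\lambda$ can by itself characterize strict local minimizers of order two.

**Example 6.1 (a minimizer and a maximizer with the same contingent cone).** Let $C=\mathbb R$ and $\bar x=0$. Define
$$\sigma(\theta):=1-\tfrac12(1+\cos\theta)^2=\tfrac14-\cos\theta-\tfrac14\cos2\theta,\qquad
\varphi(x):=\int_0^{|x|}t\,\sigma(18\ln t)\,dt.$$
The range of $\sigma$ is $[-1,1]$, and $|\sigma'|\le3/2$. Hence $\varphi'(x)=x\,\sigma(18\ln|x|)$, with $\varphi'(0)=0$, is Lipschitz with constant $28$. For $a,k>0$ we have
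$$\Big|\int_0^at\cos(k\ln t)\,dt\Big|=\Big|\operatorname{Re}\frac{a^{2+ik}}{2+ik}\Big|\le\frac{a^2}k.$$
It follows that
$$\varphi(x)\ge\Big(\frac18-\frac1{18}-\frac1{144}\Big)x^2=\frac{x^2}{16}.$$
Thus $0$ is a strict minimizer of order two for $\varphi$ and a strict maximizer for $-\varphi$.

Let $f=\pm\varphi$ and $0<\lambda<1/28$. Such $\lambda$ is admissible, since $|f(x)|\le x^2/2$. The map $u\mapsto u+\lambda f'(u)$ is a bijection of $\mathbb R$ with Lipschitz inverse $u(\cdot)$. Therefore $P_\lambda(x)=\{u(x)\}$, and $y(x):=(x-u(x))/\lambda=f'(u(x))$ is Lipschitz.

The quadratic majorant of $f_\lambda$ at $x'$ gives
$$f_\lambda(x')-f_\lambda(x)\ge y(x')(x'-x)-\frac{(x'-x)^2}{2\lambda}=y(x)(x'-x)+O(|x'-x|^2).$$
With (3.1), this shows that $\partial_pf_\lambda(x)=\{y(x)\}$. The graph of $\partial_pf_\lambda$ thus consists of the origin and the points
$$u\,(1+\lambda s,\ s),\qquad u\ne0,\quad s=\pm\sigma(18\ln|u|).$$
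Every $s\in[-1,1]$ occurs for arbitrarily small $u$ of either sign. Hence, *for both choices of $f$*,
$$T_{f_\lambda}=\{w\,(1+\lambda s,\ s)\mid w\in\mathbb R,\ |s|\le1\}.$$

Taking $s=1$ verifies $(\mathrm{II}_\beta)$ with $\beta=1/(1+\lambda)$. The cone contains two distinct lines, so its polar is $\{0\}$. Thus $D^*_{f_\lambda}(\pm1)=\emptyset$, and $(\mathrm{III}_\beta)$ holds as well. For $f=-\varphi$, both sufficient conditions are therefore satisfied at a strict maximizer.

**Remark 6.2 (the equivalence theorem).** For $f=-\varphi$, the envelope is even and prox-bounded, and $f_\lambda-\frac1{2\lambda}|\cdot|^2$ is concave. Moreover, $(f_\lambda)''_-(0,0;v)=q(f_\lambda)v^2$ with $-\infty<q(f_\lambda)<0$. The example thus also contradicts the equivalences stated in [3, Theorem 6.3], on which the proof of (A) and (B) in [3] rests.

Chieu, Hien, Nghia and Tuan [1, Example 3.5] had already shown that the condition of the second kind need not give quadratic growth for a convex function. Their example also uses slopes that vary from scale to scale.

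Sufficiency is restored by exchanging the quantifiers in the two conditions. For the limiting subdifferential and $\beta>0$, part (a) below is [1, Theorem 3.2], proved there through strong metric subregularity. Here one more minimization suffices.

**Proposition 6.3 (corrected sufficient conditions).** *Let $h$ be l.s.c., $0\in\partial_ph(\bar x)$, and $\beta\in\mathbb R$. Each of the following implies $(\mathrm I_\beta)$:*

**(a)** *$\langle z,v\rangle\ge\beta$ for every unit vector $v$ and every $z\in D_h(v)$.*

**(b)** *For every unit vector $v$ there is $z\in D_h^*(v)$ with $\langle z,v\rangle\ge\beta$.*

**Proof.** Taking $w=v$ in the definition of $D_h^*(v)$ shows that (b) implies (a). Assume (a), normalize, and suppose that $q(h)<b<\beta$. Put $\widetilde h:=h-\frac b2\|\cdot\|^2$. There are $x_k\to0$ with $\widetilde h(x_k)<0$. By stationarity, $\widetilde h\ge-\rho\|\cdot\|^2$ on a closed ball $B$ about $0$, for some $\rho>0$.

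Let $u_k$ minimize
$$\widetilde h(u)+4\rho\,\big(\max\{\|u\|-\|x_k\|,0\}\big)^2\quad\text{over }u\in B.$$
For large $k$ the minimum is negative, so $u_k\ne0$ and $\|u_k\|\le2\|x_k\|$. The penalty has a Lipschitz gradient, equal at $u_k$ to $\mu_ku_k$ with $0\le\mu_k\le8\rho$. The Fermat rule gives $(b-\mu_k)u_k\in\partial_ph(u_k)$.

Divide by $\|u_k\|$ and pass to a subsequence. We obtain a unit vector $v$ and $\mu\ge0$ with $(b-\mu)v\in D_h(v)$, which contradicts (a). △

In the setting of Theorem 5.3(ii), the "if" part of (B) is therefore valid for the second kind when $D_{f_\lambda}(v)$ is a singleton for every unit $v$. It is valid for the third kind when $D^*_{f_\lambda}(v)$ is nonempty for every unit $v$.
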